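# Nonparametric Contextual Search with One-Bit Feedback under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of differentiated products often learns what a product is worth only from whether a posted price is accepted, and the recorded answer may be wrong. For a general class of valuation functions with covering dimension $d$, Liu, Paes Leme, and Schneider (2021) bounded the total absolute pricing error by $O(d^2)$ with exact answers and by $O(d\log T)$ with noisy answers. They left open whether noise can be tolerated with no dependence on the horizon $T$. We show that it can. If each answer is flipped with probability at most $q<1/2$, a deterministic policy has expected total error at most $10d/(1-2q)^2$. This is optimal up to a constant in both parameters and improves the known bound even when $q=0$. The policy posts one price for a pool of experts that work at geometrically spaced accuracies, and it broadcasts the single answer to all of them. The same design handles unknown noise, corrupted answers, drifting valuations, and misspecification. We also determine the minimax error of each individual class up to logarithmic factors.

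## 1 Introduction

Online platforms price a stream of products, such as advertising impressions, that are described by features and rarely repeat. The platform does not see the buyer's valuation. It sees one bit, which says whether the valuation is above or below the posted price. The problem of keeping prices close to valuations with this information is called *contextual search*. In practice valuations need not be linear in the features, and the bit is unreliable because buyers make mistakes.

Liu et al. (2021) introduced the model that captures both difficulties. The valuation function belongs to an arbitrary known class, and each answer may be flipped at random. With exact answers, they obtain regret $O(d^2)$ for classes of covering dimension $d$. Their policy uses the spread of the surviving hypotheses to choose an accuracy at which to work in each period. With noise, no hypothesis is ever ruled out, so this choice becomes unreliable. They work instead at the single accuracy $1/T$ and obtain $O(d\log T)$. Their introduction names a horizon-free $\mathrm{poly}(d)$ bound for general classes as the goal, and they reach it only for linear functions.

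We settle this problem with an idea from a different pricing model. Yang et al. (2026) maximize a drifting concave revenue function without knowing how much history to keep. They maintain experts on a geometric grid of memory lengths, post one price for the whole pool, and use the one resulting observation to reweight every expert. No expert needs its own experiments, so the right scale never has to be identified.

We index such a pool by accuracy. Each expert stakes part of its weight on the answer whenever the price is far from its forecast, relative to its own accuracy. An average of the forecasts would let coarse experts spoil the precision of fine ones, so we post the price at which the stakes balance. Total weight then cannot grow, whatever the answer. An accurate expert gains weight on average whenever the price is wrong at its scale. The number of errors is therefore bounded at every scale at once.

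Write $\gamma=1-2q$. Our results are as follows.

1. The regret is at most $10d/\gamma^2$ for every horizon (Corollary 1), and no better order is possible (Section 6).
2. When $\gamma$ is unknown and $C$ answers are corrupted, the regret is $O\big(C/\gamma+(d+\ln\ln(8/\gamma))/\gamma^2\big)$. The guarantee extends to classes with polynomial entropy and to drifting valuations (Corollaries 2 and 3).
3. When valuations are arbitrary, the total error exceeds that of the best function in the class by a lower-order term that does not involve $T$ (Theorem 3).
4. For each class, the minimax regret is determined up to a factor $O(\ln^2 T)$ by its sequential fat-shattering dimension (Theorem 4).

Like the general-class policies of Liu et al. (2021), ours enumerate nets of the class. We make no claim of polynomial running time.

**Organization:** Section 2 discusses earlier work, and Section 3 states the model. Sections 4 and 5 treat known and unknown noise. Section 6 concerns optimality, and Section 7 concludes. Proofs are in the E-Companion.

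**Notation:** We write $u_+=\max\{u,0\}$ and $s_j=2^{-j}$. The norm $\|\cdot\|$ is the supremum norm over contexts. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. Constants in $O(\cdot)$ are universal unless stated otherwise.

## 2 Related Literature

Two lines of work are relevant: contextual search and the aggregation of experts.

For linear valuations, geometric methods were developed by Cohen et al. (2020), Lobel et al. (2018), and Liu et al. (2021). Cosson et al. (2026) obtain the optimal $O(\sqrt d)$ regret on the Euclidean ball, which is smaller than any bound based on covering dimension alone. Sakaue (2026b) applies small-loss bounds for online convex optimization to contextual search. With $C$ corrupted answers, Paes Leme et al. (2022) obtain $O(C+d\log T)$. All of these methods use linear or convex structure.

For Lipschitz functions on $[0,1]^m$, Mao et al. (2018) obtain $O(\log T)$ when $m=1$ and $O(T^{1-1/m})$ otherwise. Zuo (2024) allows corruptions at an additional cost $O(C\log T)$. Changing valuations are studied by Paes Leme et al. (2021) without contexts, and by Feng and Rezaeimoghadam (2026) for contextual revenue maximization. For general classes, the bounds of Liu et al. (2021) are, to our knowledge, the best available.

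Our tools have several sources. The shared-observation pool of Yang et al. (2026) builds on Zhao et al. (2021) and van Erven et al. (2021). Choosing a forecast so that a mixture of betting strategies cannot gain is the defensive forecasting principle of Vovk et al. (2005), and Proposition 1 is an instance of it. At a single accuracy, our price is close to the window median of Paes Leme et al. (2022), and our update descends from Horstein (1963). The linear update and the mixture over its step size follow Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015).

Hedging over all accuracies has recently given horizon-free bounds under other kinds of feedback. Dewasurendra (2026) uses one vote over tolerant tests at all scales to learn from optimal demonstrations, and Sakaue (2026a) uses multiscale weights for inverse optimization. When exact values are revealed, Doron-Arad et al. (2026) bound the total error by an entropy integral. For finite classes of binary functions, a horizon-free bound under noise is due to Ben-David et al. (2009). Finally, Theorem 3 uses online chaining (Gaillard and Gerchinovitz, 2015), and Theorem 4 uses the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015).

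## 3 Problem Formulation

The seller knows a class $\mathcal H$ of functions from a context set $\mathcal X$ to $[0,1]$. An adversary fixes $f\in\mathcal H$. In period $t$ it reveals a context $x_t$, which may depend on $f$ and on the past. The valuation is $v_t=f(x_t)$, and the seller posts $p_t\in[0,1]$. The correct answer is $\sigma_t^*=+1$ if $v_t\ge p_t$ and $\sigma_t^*=-1$ otherwise. The seller observes only a possibly different answer $\sigma_t\in\{-1,+1\}$. Let $\mathcal F_t$ contain everything determined before $\sigma_t$ is drawn, including $x_t$, $v_t$, and $p_t$.

An $\epsilon$-net is a subset of $\mathcal H$ within distance $\epsilon$ of every member of $\mathcal H$. Let $H(\epsilon)$ be the natural logarithm of the size of a smallest $\epsilon$-net.

**Assumption 1 (Covering Dimension).** For some $d\ge1$, we have $H(\epsilon)\le d\ln(1/\epsilon)$ for all $0<\epsilon\le 1/2$.

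**Assumption 2 (Noise).** For some $\gamma\in(0,1]$, we have $\mathsf E[\sigma_t\sigma_t^*\mid\mathcal F_t]\ge\gamma$ for all $t$.

Assumption 1 is the condition of Liu et al. (2021). Assumption 2 lets the adversary choose any flip probability up to $q=(1-\gamma)/2$, so it includes their independent flips. We will use the capacity of the binary symmetric channel,
$$
\kappa=\frac{1+\gamma}{2}\ln(1+\gamma)+\frac{1-\gamma}{2}\ln(1-\gamma)=\sum_{i\ge1}\frac{\gamma^{2i}}{2i(2i-1)} .
$$
The series shows that $\gamma^2/2\le\kappa\le\gamma^2\ln2$.

The regret and the number of errors of size at least $s$ are
$$
\mathrm{Reg}(T)=\mathsf E\sum_{t=1}^T|v_t-p_t|,\qquad n_T(s)=\#\{t\le T:|v_t-p_t|\ge s\}.
$$
For every $J\ge1$ they satisfy
$$
\mathrm{Reg}(T)\le s_JT+\sum_{j=1}^Js_j\,\mathsf E\,n_T(s_j). \tag{1}
$$
Indeed, an error $u\in[s_J,1]$ is at most $2s_j=s_J+\sum_{i=j}^Js_i$, where $j\ge1$ is the least index with $s_j\le u$.

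## 4 Known $\gamma$: Balanced Multiscale Search

Section 4.1 describes how one price serves a pool of experts. Section 4.2 specifies the pool.

### 4.1 One Price for Many Experts

In period $t$, after seeing $x_t$, expert $e$ submits a continuous *stake function* $b_t^e:[0,1]\to[-1,1]$. A positive value $b_t^e(p)$ is a bet that the price $p$ will be accepted.

> **Algorithm 1: Balanced Pricing with a Shared Answer**
>
> **Input:** a countable pool with initial weights $w_1^e>0$ of total at most one.
>
> For $t=1,2,\ldots$:
> 1. Form the net stake $F_t(p)=\sum_e w_t^e\,b_t^e(p)$.
> 2. Post the smallest zero of $F_t$. If there is none, post $1$ when $F_t>0$ and $0$ when $F_t<0$.
> 3. Observe $\sigma_t$. Set $g_t=\sigma_t$ if $\sigma_tF_t(p_t)\le0$, and $g_t=0$ otherwise.
> 4. Broadcast $g_t$, and set $w_{t+1}^e=w_t^e\big(1+g_tb_t^e(p_t)\big)$ for every $e$.

**Proposition 1.** *Algorithm 1 is well defined. For every sequence of answers, every expert $e$, and every $T$,*
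$$
\sum_{t=1}^T\ln\big(1+g_tb_t^e(p_t)\big)\le\ln\frac1{w_1^e}. \tag{2}
$$
*Moreover, $\sigma_t(v-p_t)\le g_t(v-p_t)$ for all $v\in[0,1]$. If $F_t(0)\ge0\ge F_t(1)$, then $g_t=\sigma_t$.*

The right-hand side of (2) does not depend on $T$. An expert that abstains loses nothing, however noisy the answers are. Coarse experts can therefore stay in the pool through the long stretches in which only fine experts have anything to learn.

### 4.2 A Geometric Grid of Accuracies

For $j\ge1$, define
$$
\phi_j(u)=\mathrm{sgn}(u)\,\min\big\{1,\ (4|u|/s_j-2)_+\big\}.
$$
This function is continuous and odd. It vanishes for $|u|\le s_j/2$ and has absolute value one for $|u|\ge3s_j/4$.

> **Algorithm 2: Balanced Multiscale Search**
>
> For each $j\ge1$, fix a smallest $(s_j/4)$-net $\mathcal N_j$. Run Algorithm 1 with one expert for each pair $(j,h)$ with $h\in\mathcal N_j$, using
> $$w_1^{(j,h)}=\frac1{j(j+1)|\mathcal N_j|},\qquad b_t^{(j,h)}(p)=\gamma\,\phi_j\big(h(x_t)-p\big).$$

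**Theorem 1.** *Suppose that Assumption 2 holds and that $H(\epsilon)$ is finite for all $\epsilon>0$. For all $T$ and all $j\ge1$, Algorithm 2 satisfies*
$$
\mathsf E\,n_T(s_j)\le\frac{H(s_j/4)+\ln\big(j(j+1)\big)}{\kappa}.
$$

Thus the expected number of errors at each scale is at most a description length divided by the channel capacity. Serving all scales with one price adds only $\ln(j(j+1))$ to that length. Summing over scales answers the question of Liu et al. (2021).

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, for every $T$,*
$$
\mathrm{Reg}(T)\le\frac{5d}{\kappa}\le\frac{10\,d}{\gamma^2}.
$$

For two examples of Liu et al. (2021), unit-demand buyers with $m$ goods and $k$-sparse linear valuations in $\mathbb R^m$, this gives $O(m/\gamma^2)$ and $O(k\log m/\gamma^2)$. Their horizon-free bounds for these classes are quadratic in $m$ and $k$, respectively, and require exact answers. If $T$ is known, the pool can be made finite by keeping only $j\le\lceil\log_2 2T\rceil$, which adds at most one to the bound.

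The proof also applies to other losses. Let $\ell\le1$ be a continuous metric on $[0,1]$ with $\ell(a,b)\le\ell(a,c)$ whenever $b$ lies between $a$ and $c$. Measure errors and nets in $\ell$, and replace $|h(x_t)-p|$ by $\ell(h(x_t),p)$ in the stakes. Then Theorem 1 and Corollary 1 hold unchanged.

## 5 Unknown $\gamma$: Hedging over Stakes

Algorithm 2 uses $\gamma$ only to size its stakes. We now add a geometric grid of stake sizes to the pool, which also lets us weaken the model.

### 5.1 Unknown Noise, Corruption, and Drift

In this subsection $v_t$ may be any $\mathcal F_t$-measurable element of $[0,1]$.

**Assumption 3 (General Feedback).** There are a nondecreasing function $\gamma(\cdot):(0,1]\to(0,1]$ and $\mathcal F_t$-measurable indicators $c_t\in\{0,1\}$ such that
$$
\mathsf E[\sigma_t\sigma_t^*\mid\mathcal F_t]\ge\gamma(|v_t-p_t|)\quad\text{whenever } c_t=0\text{ and }v_t\ne p_t .
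$$
We write $C=\mathsf E\sum_{t\le T}c_t$.

Answers in periods with $c_t=1$ are arbitrary. In other periods, buyers may become less reliable as the price approaches their valuation. The seller knows neither $\gamma(\cdot)$ nor $C$.

A *forecaster* is a rule $h$ that computes a number $h_t\in[0,1]$ from $x_1,\ldots,x_t$.

> **Algorithm 3: Balanced Multiscale Search with Hedged Stakes**
>
> **Input:** for each $j\ge1$, a countable family $\mathcal G_j$ of forecasters with positive weights $\pi_j$ of total at most one.
>
> Run Algorithm 1 with one expert for each triple $(j,h,k)$ with $h\in\mathcal G_j$ and $k\ge1$, using
> $$w_1^{(j,h,k)}=\frac{\pi_j(h)}{j(j+1)\,k(k+1)},\qquad b_t^{(j,h,k)}(p)=2^{-k}\phi_j(h_t-p).$$

Put $\lambda(u)=2\ln\log_2(8/u)$.

**Theorem 2.** *Suppose that Assumption 3 holds. Fix $j$ and $T$, and let $\gamma_j=\gamma(s_j/4)$. Suppose that a possibly random $h\in\mathcal G_j$ satisfies $\ln(1/\pi_j(h))\le K_j$ for a constant $K_j$. Suppose also that, for each $t\le T$, its forecast $h_t$ is $\mathcal F_t$-measurable and $|h_t-v_t|\le s_j/4$. Then Algorithm 3 satisfies*
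$$
\mathsf E\,n_T(s_j)\le\frac{4C}{\gamma_j}+\frac{8\big(K_j+j+\lambda(\gamma_j)\big)}{\gamma_j^2}.
$$

The costs of corruption and of learning add, and ignorance of the noise level contributes only an iterated logarithm. For a fixed valuation function we obtain the following bounds.

**Corollary 2.** *Let $v_t=f(x_t)$ with $f\in\mathcal H$, and suppose that Assumption 3 holds. Run Algorithm 3 with $\mathcal G_j=\mathcal N_j$ and uniform $\pi_j$.*

*(i) If Assumption 1 holds and $\gamma(\cdot)\equiv\gamma$, then*
$$\mathrm{Reg}(T)\le \frac{4C}{\gamma}+\frac{8\big(5d+\lambda(\gamma)\big)}{\gamma^2}.$$

*(ii) Suppose that $H(\epsilon)\le A\epsilon^{-r}$ and $\gamma(\cdot)\equiv\gamma$. Then the regret is $O(C+1)$ for $r<1$, $O(C+\ln 2T)$ for $r=1$, and $O(C+T^{1-1/r})$ for $r>1$. The constants depend on $A$, $r$, and $\gamma$.*

*(iii) If Assumption 1 holds and $\gamma(u)=\gamma_0u^\alpha$ with $0\le\alpha<1/2$, then the regret is $O(C+d)$, with a constant depending on $\gamma_0$ and $\alpha$. For $\alpha=1/2$, no policy has bounded regret on the class of constant functions, even with $C=0$.*

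Lipschitz functions on $[0,1]^m$ have $r=m$. Part (ii) therefore extends the rates of Mao et al. (2018) to noisy answers, and it reduces the corruption cost in Zuo (2024) from $C\log T$ to $C$.

To follow a changing market, we let each forecaster carry its own restart schedule.

**Corollary 3.** *Suppose that Assumptions 1 and 3 hold with $\gamma(\cdot)\equiv\gamma$. Let $v_t=f_t(x_t)$, where $f_t\in\mathcal H$ is chosen at the start of period $t$ and $\sum_{t=2}^T\|f_t-f_{t-1}\|\le V$. There are inputs to Algorithm 3, depending only on $\mathcal H$, for which*
$$
\mathrm{Reg}(T)=O\left(\frac C\gamma+\frac{d+\lambda(\gamma)+dV\ln^2(2T)}{\gamma^2}\right).
$$

The horizon enters only through the drift term, so a seller who guards against change keeps a horizon-free guarantee when no change occurs.

### 5.2 Arbitrary Valuations

Now let the valuations be arbitrary numbers in $[0,1]$, unrelated to $\mathcal H$, and let the answers be exact. Define
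$$
L^*=\inf_{f\in\mathcal H}\sum_{t=1}^T|v_t-f(x_t)|,\qquad D=d+\ln\ln(L^*+3).
$$

**Theorem 3.** *Under Assumption 1, there is a pool, depending only on $\mathcal H$, for which Algorithm 1 satisfies, for every $T$ and every sequence of contexts and valuations,*
$$
\sum_{t=1}^T|v_t-p_t|\le L^*+O\big(\sqrt{DL^*}+D\big).
$$

The coefficient of $L^*$ is one, although the seller never observes a valuation or a loss. The experts in this pool stake on differences between consecutive accuracies, and these differences add up exactly to $f(x_t)-p_t$.

## 6 Optimality

In this section $v_t=f(x_t)$, and answers are flipped independently with probability exactly $(1-\gamma)/2$. Let $\mathrm{Reg}^*(T)$ be the smallest worst-case regret of a randomized policy that knows $\mathcal H$, $\gamma$, and $T$.

A *tree of depth $n$* assigns to each $\omega\in\{-1,+1\}^n$ and each $i\le n$ a context $z_i(\omega)$ and a threshold $y_i(\omega)\in[0,1]$, both depending only on $\omega_1,\ldots,\omega_{i-1}$. A nonempty class *shatters* the tree with margin $s$ if, for every $\omega$, it contains a function $f_\omega$ with
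$$
\omega_i\big(f_\omega(z_i(\omega))-y_i(\omega)\big)\ge s\qquad\text{for all } i\le n .
$$
Let $\mathrm{fat}(s)$ be the supremum of the depths of the trees that $\mathcal H$ shatters with margin $s$. This is the sequential fat-shattering dimension of Rakhlin et al. (2015), up to a factor of two in the margin. Define
$$
\Psi(T)=\sup_{s>0}\ s\,\min\big\{T,\ \mathrm{fat}(s)/\gamma^2\big\}.
$$

**Theorem 4.** *Let $\mathcal H$ be any class, normalized so that two of its members differ by at least $1/2$ at some context. For every $\gamma\in(0,1]$ and every $T$,*
$$
\frac{\Psi(T)}{600}\ \le\ \mathrm{Reg}^*(T)\ \le\ O\big(\Psi(T)\ln^2(2T)\big).
$$
*Algorithm 3 attains the upper bound with inputs that depend only on $\mathcal H$.*

The class of all binary functions on $d$ contexts has covering dimension $d$ and $\mathrm{fat}(1/2)=d$. Its regret is at least $\min\{T,d/\gamma^2\}/1200$. Together with Corollary 1, this shows that the worst-case regret over classes of covering dimension $d$ is $\Theta(\min\{T,d/\gamma^2\})$.

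One might hope to replace covering numbers by $\mathrm{fat}(\cdot)$ in the horizon-free bound as well. The next result rules this out.

**Proposition 2.** *Let $0<\gamma<1$. For every class $\mathcal H$ of $\{0,1\}$-valued functions,*
$$
\sup_T\mathrm{Reg}^*(T)\ge\frac{\ln|\mathcal H|}{\gamma\ln\frac{1+\gamma}{1-\gamma}} .
$$

Such a class has covering dimension $\log_2|\mathcal H|$. For $\gamma\le1/2$, Corollary 1 is therefore tight up to a constant for *every* finite binary class with at least two members. The indicators of single points in an infinite set have $\mathrm{fat}(s)\le1$ for all $s$, yet their regret is unbounded. Some dependence on $T$ in the upper bound of Theorem 4 is thus necessary.

## 7 Conclusion

Noisy contextual search over a class of covering dimension $d$ has regret of order $d/\gamma^2$ in the worst case, however long the horizon. The seller does not need to choose an accuracy in each period, because one balanced price and one shared answer serve all accuracies together. Enlarging the pool extends the guarantee to unknown noise, corruption, drift, and misspecification.

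Two questions remain. The first is which nonlinear classes allow the balancing price to be computed in polynomial time. The second is whether the factor $\ln^2(2T)$ in Theorem 4 can be reduced to a single logarithm.

---

# E-Companion

We repeatedly use $\ln(j(j+1))\le j$ for integers $j\ge1$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.

## A Technical Supplements for Section 4

**Proof of Proposition 1.** Suppose that the weights in period $t$ are nonnegative and have total at most one. The series defining $F_t$ then converges uniformly, so $F_t$ is continuous. It has either a smallest zero or a constant sign, and Step 2 is well defined. The new weights are nonnegative, and Step 3 gives
$$
\sum_ew_{t+1}^e=\sum_ew_t^e+g_tF_t(p_t)\le\sum_ew_t^e .
$$
By induction $w_{T+1}^e\le1$ for every $e$, which is (2).

If $g_t\ne\sigma_t$, then either $p_t=1$ and $\sigma_t=+1$, or $p_t=0$ and $\sigma_t=-1$. In both cases $\sigma_t(v-p_t)\le0=g_t(v-p_t)$. Finally, if $F_t(0)\ge0\ge F_t(1)$, then $F_t$ has a zero, and so $g_t=\sigma_t$. ∎

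**Proof of Theorem 1.** Forecasts lie in $[0,1]$, so every stake is nonnegative at $p=0$ and nonpositive at $p=1$. Hence $g_t=\sigma_t$ throughout.

We first record a property of $\phi_j$. If $|z-v_t|\le s_j/4$, then
$$
\phi_j(z-p_t)=a_t\sigma_t^*,\quad\text{where}\quad \mathbf 1\{|v_t-p_t|\ge s_j\}\le a_t\le\mathbf 1\{|v_t-p_t|>s_j/4\}. \tag{3}
$$
To see this, put $a_t=|\phi_j(z-p_t)|$. If $a_t>0$, then $|z-p_t|>s_j/2$. In that case $p_t$ does not lie between $z$ and $v_t$, so the signs agree, and $|v_t-p_t|>s_j/4$. If $|v_t-p_t|\ge s_j$, then $|z-p_t|\ge3s_j/4$, so $a_t=1$. This argument uses only the triangle inequality and the betweenness property, so it also covers the metrics $\ell$ of Section 4.2.

Choose $h\in\mathcal N_j$ with $\|h-f\|\le s_j/4$, and apply (3) with $z=h(x_t)$. The resulting $a_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, we have $\sigma_t\sigma_t^*=1$ with probability at least $(1+\gamma)/2$. Therefore
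$$
\mathsf E\big[\ln(1+\gamma a_t\sigma_t\sigma_t^*)\mid\mathcal F_t\big]\ge\frac{1+\gamma}2\ln(1+\gamma a_t)+\frac{1-\gamma}2\ln(1-\gamma a_t)\ge\kappa a_t .
$$
The second summand is read as zero when $\gamma=1$. The last step holds because the middle expression is concave in $a_t$, vanishes at $0$, and equals $\kappa$ at $1$. Taking expectations in (2) for the expert $(j,h)$ yields
$$
\kappa\,\mathsf E\,n_T(s_j)\le\kappa\,\mathsf E\sum_{t=1}^Ta_t\le H(s_j/4)+\ln\big(j(j+1)\big).\qquad∎
$$

**Proof of Corollary 1.** Assumption 1 gives $H(s_j/4)\le d(j+2)\ln2$. Hence
$$
\sum_{j\ge1}s_j\big(H(s_j/4)+j\big)\le4d\ln2+2\le5d. \tag{4}
$$
Insert Theorem 1 into (1), let $J\to\infty$, and use $\kappa\ge\gamma^2/2$. ∎

## B Technical Supplements for Section 5

**Proof of Theorem 2.** As before, $g_t=\sigma_t$. Choose $k\ge1$ such that $\eta=2^{-k}$ lies in $(\gamma_j/4,\gamma_j/2]$. Then $k+1<\log_2(8/\gamma_j)$, so $\ln(k(k+1))\le\lambda(\gamma_j)$.

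Define $a_t$ by (3) with $z=h_t$. Inequality (2) holds on every sample path for all experts, so it applies to the random expert $(j,h,k)$. Since $\eta\le1/2$ and $a_t^2\le a_t$, it gives
$$
\sum_{t=1}^Ta_t\sigma_t\sigma_t^*-\eta\sum_{t=1}^Ta_t\le\frac{K_j+j+\lambda(\gamma_j)}{\eta}.
$$
The variable $a_t$ is $\mathcal F_t$-measurable, and it is positive only if $|v_t-p_t|>s_j/4$. Assumption 3 therefore implies
$$
\mathsf E[a_t\sigma_t\sigma_t^*\mid\mathcal F_t]\ge\gamma_ja_t-2c_t .
$$
Taking expectations and using the range of $\eta$, we obtain
$$
\frac{\gamma_j}2\,\mathsf E\sum_{t=1}^Ta_t\le2C+\frac{4\big(K_j+j+\lambda(\gamma_j)\big)}{\gamma_j}.
$$
The claim follows from $n_T(s_j)\le\sum_ta_t$. ∎

**Proof of Corollary 2.** Theorem 2 applies with $K_j=H(s_j/4)$. Part (i) follows from (1), (4), and $\sum_js_j=1$.

For part (ii), inequality (1) gives
$$
\mathrm{Reg}(T)\le s_JT+O\Big(C+1+\sum_{j\le J}s_j^{1-r}\Big).
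$$
Let $J\to\infty$ if $r<1$, and take $J=\lceil r^{-1}\log_2 2T\rceil$ otherwise.

For the upper bound in part (iii), we have $\gamma_j=\gamma_0(s_j/4)^\alpha$ and $\lambda(\gamma_j)=O(j)$. The $j$th summand in (1) is then $O(Cs_j^{1-\alpha}+djs_j^{1-2\alpha})$, which is summable for $\alpha<1/2$.

For the last claim, let $v$ be uniform on $M$ distinct constants, and let $\mathsf E[\sigma_t\sigma_t^*\mid\mathcal F_t]=\gamma_0|v-p_t|^{1/2}$ exactly. Suppose that a policy has regret at most $R$ for every constant and every $T$. Given $v$, the policy's random seed, and the earlier answers, the entropy of $\sigma_t$ is at least $(1-|v-p_t|)\ln2$, by the capacity bound in Section 3. The seed and the first $T$ answers therefore carry at most $R\ln2$ nats of information about $v$.

On the other hand, the average of the first $T$ prices has expected distance at most $R/T$ from $v$. It identifies $v$ with probability tending to one, so by Fano's inequality the information tends to $\ln M$. Taking $M>2^R$ gives a contradiction. ∎

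**Proof of Corollary 3.** Let $\mathcal M_j$ be a smallest $(s_j/8)$-net. A member of $\mathcal G_j$ consists of finitely many restart times $1<t_1<\cdots<t_m$ and one function from $\mathcal M_j$ for each of the $m+1$ resulting intervals. Give it weight
$$
\pi_j(h)=\tfrac14\,|\mathcal M_j|^{-(m+1)}\prod_{i=1}^mt_i^{-2}.
$$
These weights total at most one, because $\prod_{t\ge1}(1+t^{-2})=\sinh(\pi)/\pi<4$.

Consider the following schedule. At the start $\tau$ of each interval, adopt a member of $\mathcal M_j$ within $s_j/8$ of $f_\tau$. Restart at the first $t\le T$ with $\|f_t-f_\tau\|>s_j/8$. The resulting forecasts are $\mathcal F_t$-measurable and within $s_j/4$ of $v_t$. Each restart uses more than $s_j/8$ of the variation, so there are at most $8V/s_j$ restarts. Theorem 2 thus applies with
$$
K_j=\ln4+H(s_j/8)+\frac{8V}{s_j}\big(H(s_j/8)+2\ln T\big).
$$
For $J=\lceil\log_2 2T\rceil$, Assumption 1 gives $\sum_{j\le J}s_jK_j=O(d+dV\ln^2(2T))$. Substituting in (1) completes the proof. ∎

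**Proof of Theorem 3.** Let $\mathcal A_j$ be a smallest $s_j$-net, and put $\psi_j(u)=\mathrm{sgn}(u)(|u|-2s_j)_+$. The pool has one expert for each $j\ge2$, $h\in\mathcal A_j$, $h'\in\mathcal A_{j-1}$, and $k\ge1$. Its initial weight and its stake are
$$
\frac1{j(j-1)\,k(k+1)\,|\mathcal A_j|\,|\mathcal A_{j-1}|}\qquad\text{and}\qquad 2^{-k}\,\mathrm{clip}\left(\frac{\psi_j(h(x_t)-p)-\psi_{j-1}(h'(x_t)-p)}{9s_j}\right),
$$
where $\mathrm{clip}$ is the projection onto $[-1,1]$. The weights total one.

Fix $f\in\mathcal H$ and $\eta=2^{-k}$. For each $j$, choose $h^j\in\mathcal A_j$ within $s_j$ of $f$. Put
$$
u_t=f(x_t)-p_t,\qquad r_{j,t}=\psi_j\big(h^j(x_t)-p_t\big).
$$
Then $r_{1,t}=0$ and $|r_{j,t}-u_t|\le3s_j$. Also $r_{j,t}=0$ whenever $|u_t|\le s_j$. The increments $\Delta_{j,t}=r_{j,t}-r_{j-1,t}$ therefore satisfy
$$
\sum_{j\ge2}\Delta_{j,t}=u_t,\qquad|\Delta_{j,t}|\le9s_j\,\mathbf 1\{|u_t|>s_j\}.
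$$
In particular, the stake of the expert $(j,h^j,h^{j-1},k)$ is never clipped. Applying (2) to this expert gives
$$
\sum_{t=1}^Tg_t\Delta_{j,t}\le9s_j\left(\eta\sum_{t=1}^T\mathbf 1\{|u_t|>s_j\}+\frac{(2j-1)d\ln2+j+2\ln(k+1)}{\eta}\right).
$$
Sum over $j\ge2$ and use $\sum_js_j\mathbf 1\{|u|>s_j\}\le2|u|$. Since $\sigma_tu_t\le g_tu_t$ by Proposition 1, we obtain
$$
\sum_{t=1}^T\sigma_tu_t\le18\eta\sum_{t=1}^T|u_t|+\frac{9\big(4d+\ln(k+1)\big)}{\eta}. \tag{5}
$$

Let $L=\sum_t|v_t-p_t|$ and $L^f=\sum_t|v_t-f(x_t)|$. Answers are exact, so $|v_t-p_t|=\sigma_t(v_t-p_t)$, while $|v_t-f(x_t)|\ge\sigma_t(v_t-f(x_t))$. Hence $L-L^f\le\sum_t\sigma_tu_t$. Moreover, $\sum_t|u_t|\le(L-L^f)+2L^f$. For $k\ge6$ we have $18\eta<1/2$, and (5) yields
$$
L-L^f\le72\eta L^f+\frac{18\big(4d+\ln(k+1)\big)}{\eta}.
$$
Letting $L^f$ tend to $L^*$ gives the same inequality for $L^*$. Now take
$$
k=\max\big\{6,\ \lceil\tfrac12\log_2(1+L^*/D)\rceil\big\}.
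$$
Then $\eta L^*\le\sqrt{DL^*}$, $1/\eta=O(1+\sqrt{L^*/D})$, and $\ln(k+1)=O(D)$. The bound follows. ∎

## C Technical Supplements for Section 6

**Proof of Theorem 4.** *Upper bound.* Fix $j$ and put $\epsilon=s_j/4$. If $\mathrm{fat}(\epsilon/2)$ is infinite, leave $\mathcal G_j$ empty and use $n_T(s_j)\le T$. Otherwise, partition $[0,1]$ into $1/\epsilon$ intervals of length $\epsilon$, called cells. The *dimension* of a nonempty subclass will mean its fat-shattering dimension at margin $\epsilon/2$.

For a nonempty $\mathcal V\subseteq\mathcal H$ and a context $x$, call a cell $Q$ *full* if $\{h\in\mathcal V:h(x)\in Q\}$ is nonempty and has the same dimension as $\mathcal V$. Any two full cells are adjacent. Otherwise a gap of length at least $\epsilon$ would separate them. We could then join their shattered trees under a root with context $x$ and threshold at the middle of the gap, and $\mathcal V$ would shatter a tree deeper than its dimension. Hence some point $z(\mathcal V,x)\in[0,1]$ lies within $\epsilon$ of every point of every full cell.

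A forecaster in $\mathcal G_j$ is specified by a finite list of distinct times, each with a cell. It starts from $\mathcal V=\mathcal H$. At an unlisted time it forecasts $z(\mathcal V,x_t)$. At a listed time with cell $Q$, it forecasts the midpoint of $Q$ and replaces $\mathcal V$ by $\{h\in\mathcal V:h(x_t)\in Q\}$, unless that set is empty. A list with times $t_1,\ldots,t_m$ has weight $\frac14\prod_i\epsilon t_i^{-2}$. As in the proof of Corollary 3, these weights total at most one.

Build a list by adding $t\le T$, together with the cell containing $v_t$, exactly when $|z(\mathcal V,x_t)-v_t|>\epsilon$. The forecasts are then $\mathcal F_t$-measurable and within $\epsilon$ of $v_t$. The class $\mathcal V$ always contains $f$. Each listed cell is not full, so each entry lowers the dimension. The list therefore has at most $\mathrm{fat}(s_j/8)$ entries, and Theorem 2 applies with $C=0$ and
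$$
K_j=\ln4+\mathrm{fat}(s_j/8)\,\ln(4T^2/s_j).
$$

The normalization gives $\mathrm{fat}(s)\ge1$ for $s\le1/4$, so $\Psi(T)\ge\frac14\min\{T,\gamma^{-2}\}$. If $\gamma^2T\le1$, the regret is at most $T\le4\Psi(T)$. Otherwise $\lambda(\gamma)=O(\ln2T)$. For every $j\le J=\lceil\log_2 2T\rceil$ we then have
$$
s_j\,\mathsf E\,n_T(s_j)\le O(\ln2T)\;s_j\min\big\{T,\ \mathrm{fat}(s_j/8)/\gamma^2\big\}=O\big(\Psi(T)\ln2T\big).
$$
Since $s_JT\le1\le4\Psi(T)$, inequality (1) gives the upper bound.

*Lower bound.* Take a tree of depth $n\ge1$ that is shattered with margin $s$. Put
$$
m=\min\big\{T,\ \lceil1/(8\gamma^2)\rceil\big\},\qquad B=\min\big\{\lfloor T/m\rfloor,\ \max\{1,\lfloor n/4\rfloor\}\big\}.
$$
Then $\min\{T,n/\gamma^2\}/64\le Bm\le T$.

Draw $\omega$ uniformly and set $f=f_\omega$. If $n\ge4$, draw $i_b$ uniformly from $\{4b-3,\ldots,4b\}$, independently for $b=1,\ldots,B$. If $n<4$, then $B=1$ and we set $i_1=1$. The adversary plays $B$ batches of $m$ periods and shows the context $z_{i_b}(\omega)$ throughout batch $b$. Choosing the levels at random prevents the seller from concentrating its information on the bits that will be tested. By conditioning on the seller's seed, we may assume that the policy is deterministic.

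For a period $t$ in batch $b$, let $\hat\omega_t=+1$ if $p_t\ge y_{i_b}(\omega)$, and $\hat\omega_t=-1$ otherwise. If $\hat\omega_t\ne\omega_{i_b}$, the loss in that period is at least $s$. Let $G_b$ consist of the indices and answers of all batches before $b$. Then $\hat\omega_t$ is a function of
$$
Z_t=\big(i_b,\ \omega_{<i_b},\ G_b,\ \text{the earlier answers in batch }b\big).
$$

Each answer has entropy at most $\ln2$. Given $\omega$, all indices, and all earlier answers, it has entropy exactly $\ln2-\kappa$. Each answer therefore contributes at most $\kappa$ to the mutual informations below. In particular, $I(\omega;G_{B+1})\le Bm\kappa$.

The bit $\omega_{i_b}$ is uniform and independent of $(i_b,\omega_{<i_b})$, and $i_b$ is independent of $(\omega,G_b)$. For $n\ge4$, the chain rule gives
$$
I(\omega_{i_b};Z_t)\le(m-1)\kappa+\frac14\sum_{i=4b-3}^{4b}I(\omega_i;G_b\mid\omega_{<i}).
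$$
For $n<4$ the same bound holds without the sum. Replacing $G_b$ by $G_{B+1}$ can only increase each summand. After this replacement, the chain rule shows that the summands over all batches total at most $I(\omega;G_{B+1})$. The average of $I(\omega_{i_b};Z_t)$ over the $Bm$ periods is thus at most
$$
(m-1)\kappa+\frac{m\kappa}4\le\left(\frac18+\frac9{32}\right)\ln2<0.29 .
$$
Here we used $\kappa\le\gamma^2\ln2$, $(m-1)\gamma^2\le1/8$, and $m\gamma^2\le9/8$.

By Pinsker's inequality, $\Pr(\hat\omega_t\ne\omega_{i_b})\ge\frac12-\sqrt{I(\omega_{i_b};Z_t)/2}$. By concavity of the square root, the average of these probabilities is at least $\frac12-\sqrt{0.145}>\frac19$. The expected regret is therefore at least
$$
\frac{sBm}{9}\ge\frac{s\min\{T,n/\gamma^2\}}{576}.
$$
Taking the supremum over $n$ and $s$ completes the proof. ∎

**Proof of Proposition 2.** It suffices to treat finite classes, since an infinite class has arbitrarily large finite subclasses. Draw $f$ uniformly from $\mathcal H$. Cycle through a finite set of contexts on which the members of $\mathcal H$ are pairwise distinct.

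After each period, reveal the label $f(x_t)$, flipped with probability $(1-\gamma)/2$, and call the result $Y_t$. This can only help the seller. The answer to a positive price is equivalent to $Y_t$, and the answer to the price zero is independent of $f$ and can be simulated.

Let $\rho_t$ be the posterior probability of the less likely value of $f(x_t)$, given $Y_1,\ldots,Y_{t-1}$. Every price has conditional expected loss at least $\rho_t$.

Mutual information is at most the average Kullback–Leibler divergence from the conditional laws to any reference law. Take as reference the law of $Y_t$ under the more likely label. The divergence is zero under that label and $\gamma\ln\frac{1+\gamma}{1-\gamma}$ under the other. Hence
$$
I(f;Y_1,\ldots,Y_T)\le\gamma\ln\frac{1+\gamma}{1-\gamma}\ \sum_{t=1}^T\mathsf E\rho_t\le\gamma\ln\frac{1+\gamma}{1-\gamma}\ \mathrm{Reg}^*(T).
$$
Majority votes at the chosen contexts identify $f$ with probability tending to one. By Fano's inequality, the left-hand side tends to $\ln|\mathcal H|$ as $T\to\infty$. ∎
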